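# Sparsity and Its Failure for $l^1$-Regularized Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

We count the nonzero coefficients of kernel classifiers produced by $l^1$-regularization with a convex loss. For Sobolev kernels of every integer order, in every dimension, we prove that the 1-norm support vector machine is not sparse. Label noise on a single ball forces every minimizer to use a fixed positive fraction of the samples, throughout a wide range of regularization parameters. For the least square and $q$-norm losses, and for all Matérn kernels, we prove a polynomially smaller upper bound. Its exponent is attained by the least square classifier tuned for a nearly optimal learning rate. For Sobolev kernels, sparsity is therefore decided by the differentiability of the loss, in the direction opposite to that known for Hilbert norm regularization.

## 1. Introduction

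Let $\rho$ be a probability distribution on $X\times Y$, where $X\subset\mathbb R^n$ is compact and $Y=\{-1,1\}$. Write $\rho_X$ for its marginal and $\eta(x)=\rho(y=1\mid x)$. A real function $f$ predicts a label by its sign and errs with probability $\mathscr R(\operatorname{sgn}f)$. This probability is smallest for the Bayes rule $f_c=\operatorname{sgn}(2\eta-1)$. We learn $f$ from independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ by means of a loss and a kernel.

*Definition 1.* A classifying loss is a convex function $V:\mathbb R\to[0,\infty)$ whose derivative at $0$ exists and is negative, and whose smallest zero is $1$.

The standard examples are

1. the hinge loss $V_h(t)=(1-t)_+$;
2. the least square loss $V_{\rm ls}(t)=(1-t)^2$;
3. the $q$-norm losses $V_q(t)=(1-t)_+^q$ with $q>1$.

*Definition 2.* The Matérn kernel of order $s>n$ is $K(x,x')=K_{x'}(x)=G(x-x')$, where $G$ has Fourier transform $(1+|\omega|^2)^{-s/2}$.

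This kernel reproduces the Sobolev space $H^{s/2}(\mathbb R^n)$, which has integer order when $s$ is even. The choice $s=n+1$ gives the Laplace kernel. Any other fixed width or normalization reduces to ours by rescaling $X$ and the parameter $\lambda$ below.

*Definition 3.* Let $\mathscr E_{\mathbf z}(f)=\frac1m\sum_iV(y_if(x_i))$ and $\lambda>0$. The $l^1$-regularized classifier is the sign of $f_{\mathbf z,\lambda}=\sum_ja_jK_{x_j}$, where $a$ is any solution of

$$\min_{a\in\mathbb R^m}\Big\{\mathscr E_{\mathbf z}\Big(\sum_{j=1}^ma_jK_{x_j}\Big)+\lambda\sum_{j=1}^m|a_j|\Big\}.\tag{1}$$

We call $x_j$ an active center if $a_j\ne0$, and put

$$N=\#\{j:a_j\neq0\},\qquad M=\sum_j|a_j|.\tag{2}$$

With the hinge loss, (1) is the 1-norm, or linear programming, support vector machine (SVM). Wu and Zhou [1] analyzed its error, and Tong, Chen, and Yang [2] obtained learning rates for general classifying losses. The motive for using the $l^1$-norm is the expectation that $N$ will be much smaller than $m$. Those error bounds do not tell us whether it is.

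For the Hilbert norm regularizer the question is well understood. Steinwart [3, 4] proved that the number of support vectors grows linearly on noisy data. For the Gaussian kernel, their fraction tends to twice the Bayes risk with $V_h$ and to $1$ with $V_{\rm ls}$. Bartlett and Tewari [5] showed that samples are discarded only where the loss fails to identify $\eta$.

Much less is known for (1). Zhang and Zhou [6] bounded $N$ for the hinge loss by the number of samples lying exactly on the margin and by the rank of the data matrix. Either quantity can be of order $m$. Shi, Huang, Feng, and Suykens [7] proved polynomial decay of the fraction of nonzero coefficients in regression with the nonconvex $l^q$-regularizers, $q<1$. The expected support size of the Lasso is accessible through Stein's formula [8], but that requires Gaussian noise. For Gaussian mixture likelihoods, logarithmic and polylogarithmic support bounds appear in [9–11]. We know of no published determination of the growth of $N$ for the classifiers (1).

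In this paper we show that, for noisy distributions, even $s$, and $\lambda=m^{-\gamma}$ with any $0<\gamma<s/n$,

$$N\ge cm\quad\text{for }V_h,\qquad N\le m^{\frac{n(1+2\gamma)}{n+2s}+o(1)}\quad\text{for }V_{\rm ls}\text{ and }V_2.\tag{3}$$

This range contains the exponents $\gamma\le1$ used in [2]. The lower bound extends to other losses with a corner and to schemes with an offset. The upper bound extends to all real $s>n$ and, with another exponent below $1$, to every $V_q$ with $q>1$.

The reason for the lower bound is the following. The hinge loss drives $f_{\mathbf z,\lambda}$ toward the locally constant function $f_c$. A constant is a mixture of kernels with a density of one sign, and the $l^1$-norm charges nothing for spreading mass of one sign over more centers. Because the corner of the loss penalizes deviations linearly, this spreading continues down to the spacing of the samples.

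Our proofs borrow several ideas. Section 3 adapts the local energy method for dead cores of elliptic equations [12] and the random minimal radius of stochastic homogenization [13]. Section 4 applies a small-ball estimate to the function in the optimality conditions. Han, Shen, and Wu [10] use an estimate of that kind for Gaussian mixtures, together with complex analysis that is unavailable for our kernels. Section 5 uses the projection argument of [14].

## 2. Preliminaries

Positive constants $c,C$ may change from line to line. They may depend on $X,\rho,V,s$, but never on $m$, $\lambda$, the samples, or the minimizer. Subscripts mark further dependence. We always take $m$ sufficiently large, and *with high confidence* means with probability at least $1-Cm^{-2}$.

We abbreviate $f=f_{\mathbf z,\lambda}$ and regard it as a function on $\mathbb R^n$. Open balls are written $B(x,r)$. We fix $\zeta\in C_c^\infty(B(0,1))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B(0,1/2)$.

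**Proposition 4.** *For every solution of (1), there are numbers $\xi_i$ such that $-\xi_i$ is a subgradient of $t\mapsto V(y_it)$ at $f(x_i)$, and $g=\frac1m\sum_i\xi_iK_{x_i}$ satisfies*

$$|g(x_j)|\le\lambda\ \text{ for all }j,\qquad g(x_j)=\lambda\operatorname{sgn}a_j\ \text{ if }a_j\ne0.\tag{4}$$

*Moreover,*

$$\mathscr E_{\mathbf z}(f)+\lambda M\le V(0).\tag{5}$$

*Proof.* Condition (4) says that zero is a subgradient of the objective. Comparison with $a=0$ gives (5). □

The lower bound needs an assumption on only one ball.

*Definition 5.* The pair $(V,\rho)$ is pinned at $t_0\ne0$ on a ball $B\subset X$ if $\rho_X$ has a density between two positive constants on $B$ and, for almost every $x\in B$ and all $t\in\mathbb R$,

$$\eta(x)[V(t)-V(t_0)]+(1-\eta(x))[V(-t)-V(-t_0)]\ge c|t-t_0|.\tag{6}$$

For $V_h$ and $t_0=1$, the left side is convex in $t$, with one-sided slopes $1-2\eta(x)$ and $1-\eta(x)$ at $t_0$. Thus (6) holds whenever $\frac12+c\le\eta\le1-c$ on $B$. Symmetrically, it holds with $t_0=-1$ when $c\le\eta\le\frac12-c$.

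The upper bound uses the next two definitions.

*Definition 6.* The distribution $\rho$ is regular if $\rho_X$ has a bounded density, $\rho_X(B(x,r))\ge cr^n$ for $x\in X$ and $r\le1$, and $c\le\eta\le1-c$ on $X$.

The second requirement is condition $L_\tau$ of [2] with $\tau=n$.

*Definition 7.* A differentiable loss has smoothness exponent $\kappa\in(0,1]$ if, for some $b\ge0$, the function $\sigma(t)=-V'(t)-V'(-t)$ and the derivative $V'$ satisfy

$$\begin{gathered}c(1+|t|)^b\le\sigma(t)\le C(1+|t|)^b,\\ |V'(t)-V'(t')|\le C(1+|t|)^b|t-t'|^\kappa\quad\text{for }|t-t'|\le1.\end{gathered}\tag{7}$$

For $V_{\rm ls}$ we may take $\kappa=1$ and $b=0$. For $V_q$ we may take $\kappa=\min\{1,q-1\}$ and $b=q-1$.

We recall a standard fact [15, Chapter VI, Section 4]. Suppose that $\widehat\Phi$ is a symbol of order $-t$, meaning that $|\partial^\beta\widehat\Phi(\omega)|\le C_\beta(1+|\omega|)^{-t-|\beta|}$ for all $\beta$. Then $\Phi$ is smooth away from $0$, and it is locally integrable if $t>0$. It is bounded and continuous if $t>n$, and $|\Phi(x)|\le C|x|^{t-n}$ for $x\neq0$ if $t<n$. The bounds depend only on $n$, $t$, and the $C_\beta$.

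**Lemma 8.** *Fix a noninteger $\alpha\in[(s-n)/2,s-n)$. Put $\theta=\min\{1,(s-n)/2\}$ and $D=\lceil s\rceil$. Let $T$ be the Taylor polynomial of $G$ at $0$ of degree $\lfloor\alpha\rfloor$, and let $\widetilde G=G-T$. For $0<R\le1$, with constants that may depend on $\alpha$, the following hold.*

1. *$|\partial^\beta G(x)|\le C_\beta(1+|x|^{\alpha-|\beta|})$ for $x\ne0$.*
2. *If $|x|,|x'|\le3R$, then $|\widetilde G(x)|\le CR^\alpha$ and $|\widetilde G(x)-\widetilde G(x')|\le CR^\alpha(|x-x'|/R)^\theta$.*
3. *For $z,x'\in X$, some polynomial of degree at most $D$ approximates $K_{x'}$ uniformly on $B(z,R)$ within $CR^\alpha(1+|x'-z|/R)^{-n-1}$.*
4. *If points $z_j$ have mutual distances at least $R$, the least eigenvalue of $(G(z_j-z_l))_{j,l}$ is at least $cR^{s-n}$.*

*Proof.* The transform of $\partial^\beta G$ is a symbol of order $|\beta|-n-\alpha$. This gives part 1, hence $G\in C^\alpha$ and part 2.

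For part 3, use $T(\cdot-x')$ if $|x'-z|<2R$. Otherwise use the Taylor polynomial of $K_{x'}$ at $z$. Its error is at most $CR^{D+1}|x'-z|^{\alpha-D-1}$, and $D+1-\alpha>n+1$.

For part 4, the quadratic form at a vector $t$ is the squared $H^{-s/2}$-norm of $\sum_jt_j\delta_{z_j}$. Pair this measure with $\sum_jt_j\zeta(2(\cdot-z_j)/R)$. The pairing equals $|t|^2$. The squared $H^{s/2}$-norm of the test function is at most $CR^{n-s}|t|^2$, by interpolation between integer orders. □

## 3. Estimating the Number of Centers from Below

In this section $s$ is an even integer, so that $A=(1-\Delta)^{s/2}$ is a differential operator. We have $AG=\delta_0$ and $A1=1$. Put

$$\mu=\sum_ja_j\delta_{x_j},\qquad \nu=\frac1m\sum_i\xi_i\delta_{x_i}.$$

Then $Af=\mu$ and $Ag=\nu$. A superscript $-$ denotes the negative part of a measure. Integrals with no indicated measure are Lebesgue integrals.

We first observe that an accurate approximation needs many centers.

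**Lemma 9.** *Let $\varphi$ be continuous and $A\varphi=\mu-\psi\,dx$ on a fixed ball $B'$, where $\psi\ge w>0$. If $\int_{B'}|\varphi|\le wt^s$ and $t$ is small enough, then $N\ge ct^{-n}$.*

*Proof.* Suppose that $B(z,r)\subset B'$, with $r\le1$, has no active center. Testing the equation against $\zeta((\cdot-z)/r)$ gives $\int_{B(z,r)}|\varphi|\ge cwr^{s+n}$. Among $cr^{-n}$ disjoint balls of radius $r$ in $B'$, at most $Ct^sr^{-s-n}$ can therefore lack an active center. Take $r$ to be a large constant multiple of $t$. □

We will show that $f$ is within $O(m^{-s/n})$ of $t_0$ in mean on part of a pinned ball. This is smaller than $1/m$, and we obtain it by a local argument. Call $\varphi$ *admissible* if it is continuous and $A\varphi$ is a locally finite signed measure.

**Lemma 10.** *For $0<r\le1$ there are functions $\Gamma_r,\Theta_r$, supported in $B(0,r)$, such that every admissible $\varphi$ satisfies*

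$$\varphi=\Gamma_r*A\varphi+\Theta_r*\varphi,\tag{8}$$

*and, for $|\beta|\le s-1$,*

$$|\Gamma_r|\le Cr^{s-n},\qquad|\partial^\beta\Gamma_r(x)|\le Cr^{1/2}|x|^{1/2-n},\qquad|\partial^\beta\Theta_r|\le Cr^{-n-|\beta|}.\tag{9}$$

*Proof.* Let $\widehat\Phi_r(\omega)=(1-\zeta(\omega))(r^2+|\omega|^2)^{-s/2}$. These are symbols of order $-s$, uniformly in $r$. Thus, uniformly in $r$, $\Phi_r$ is bounded and continuous, is smooth away from $0$, and has weak derivatives of order at most $s-1$ bounded by $C|x|^{1/2-n}$.

The difference $\delta_0-(r^2-\Delta)^{s/2}\Phi_r$ is a fixed smooth function. By the Leibniz rule,

$$\Psi_r=\delta_0-(r^2-\Delta)^{s/2}(\zeta\Phi_r)$$

is smooth and supported in $B(0,1)$, and each of its derivatives is bounded uniformly in $r$. Set $\Gamma_r(x)=r^{s-n}(\zeta\Phi_r)(x/r)$ and $\Theta_r(x)=r^{-n}\Psi_r(x/r)$. Then $A\Gamma_r=\delta_0-\Theta_r$, which gives (8). Scaling gives (9). □

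For the rest of the section, $V$ is Lipschitz and $(V,\rho)$ is pinned at $t_0$ on $B=B(x_0,6r_0)$, with $r_0\le1$. After reversing all labels if necessary, $t_0>0$. Write

$$B_r=B(x_0,r),\qquad h=m^{-1/n},\qquad h_*=(\log m/m)^{1/n}.$$

Let $\rho_{\mathbf z}$ be the empirical measure on $X\times Y$, and let $l_Q$ be the side of a cube $Q$. Take $\varepsilon\in(0,1)$, to be fixed later, and set $L=\sqrt n/\varepsilon$ and $\Lambda=4L^2$.

Working at the uniform scale $h_*$ would lose a logarithm in the final count. We use a random scale that is of order $h$ on average.

**Lemma 11.** *With high confidence there are a $\Lambda^{-1}$-Lipschitz function $\ell$ on $\mathbb R^n$ and a partition $\mathscr Q$ of $\mathbb R^n$ into dyadic cubes such that*

1. *$h\le\ell\le C_\varepsilon h_*$ and $\int_B\ell^s\le C_\varepsilon h^s$;*
2. *$l_Q\le\ell\le3l_Q$ on each $Q\in\mathscr Q$;*
3. *each $Q\in\mathscr Q$ contained in $B$ satisfies*

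$$|\rho_{\mathbf z}(Q\times\{y\})-\rho(Q\times\{y\})|\le\varepsilon|Q|,\qquad y\in Y.\tag{10}$$

*Proof.* Call a dyadic cube $Q\subset B$ bad if $l_Q\ge h$ and (10) fails. By Bernstein's inequality, this has probability at most $4\exp(-c_\varepsilon ml_Q^n)$. With high confidence, no bad cube has side greater than $C_\varepsilon h_*$.

Let $Z$ be the sum of $l_Q^{s+n}$ over the bad cubes of side at most $C_\varepsilon h_*$. Summing over dyadic lengths gives

$$\mathbb EZ\le C\sum_{l\ge h}l^se^{-c_\varepsilon ml^n}\le C_\varepsilon h^s.$$

Changing one sample affects at most two cubes of each size, so it changes $Z$ by at most $C_\varepsilon h_*^{s+n}$. The bounded differences inequality yields

$$\operatorname{Prob}\{Z>\mathbb EZ+h^s\}\le\exp\big(-c_\varepsilon m(\log m)^{-2-2s/n}\big).$$

Define

$$\ell(x)=\max\Big\{4h,\ \max_{Q\text{ bad}}\big(4l_Q-\Lambda^{-1}\operatorname{dist}(x,Q)\big)\Big\}.$$

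On the events just described, $\int_B\ell^s\le Ch^s+C\Lambda^nZ$, and part 1 follows.

Let $\mathscr Q$ consist of the maximal dyadic cubes with $l_Q\le\inf_Q\ell$. The parent of such a cube contains a point where $\ell<2l_Q$. Hence $\ell\le(2+2\sqrt n/\Lambda)l_Q\le3l_Q$ on $Q$, which is part 2. In particular $l_Q\ge h$. Since $\ell\ge4l_Q$ on a bad cube, part 3 follows. □

We now work on this event. For admissible $\varphi$, define

$$\mathscr D(\varphi,r)=\varepsilon\int_{B_r}|\varphi|+\varepsilon^{-s}\int_{B_r}\ell^s\,d(A\varphi)^-.\tag{11}$$

It is essential that only the negative part of $A\varphi$ occurs here.

**Lemma 12.** *Let $d\ge(\log m)^{-4}$ and $r+d\le5r_0$. For every admissible $\varphi$,*

$$\sum_{Q\in\mathscr Q,\ Q\cap B_r\ne\emptyset}|Q|\operatorname{osc}_Q\varphi\le C\mathscr D(\varphi,r+d).\tag{12}$$

*Suppose also that $\chi:\mathbb R^n\to[0,1]$ is supported in $B_r$ and has Lipschitz constant at most $(\log m)^4$, and that $F(y,\cdot)$ is $1$-Lipschitz with $F(y,0)=0$. Then*

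$$\Big|\int\chi(x)F(y,\varphi(x))\,d(\rho_{\mathbf z}-\rho)\Big|\le C\mathscr D(\varphi,r+d).\tag{13}$$

*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* Put $R(x)=\Lambda\ell(x)/2$. Testing $A\varphi$ against $\zeta((\cdot-x)/R(x))$ and using $|A\varphi|=A\varphi+2(A\varphi)^-$, we obtain

$$|A\varphi|\big(B(x,R(x)/2)\big)\le CR(x)^{-s}\int_{B(x,R(x))}|\varphi|+2(A\varphi)^-\big(B(x,R(x))\big).$$

Multiply by $R(x)^{s-n}$ and integrate over $B_{r+3d/4}$. The function $R$ is $\frac12$-Lipschitz. Therefore $|x-x'|<R(x)$ implies $\frac23R(x')\le R(x)\le2R(x')$, while $|x-x'|<\frac25R(x')$ implies $|x-x'|<R(x)/2$. Since $\sup R=o(d)$, Fubini's theorem gives

$$\int_{B_{r+d/2}}\ell^s\,d|A\varphi|\le C\Lambda^{-s}\int_{B_{r+d}}|\varphi|+C\int_{B_{r+d}}\ell^s\,d(A\varphi)^-.\tag{14}$$

For $Q\in\mathscr Q$, let $Q^*$ be the concentric ball of radius $2Ll_Q$. On $Q^*$ we have $l_Q/2\le\ell\le4l_Q$, so each point belongs to at most $CL^n$ of these balls. Apply (8) at radius $Ll_Q$. Bounding the first term uniformly and the second through its gradient gives

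$$|Q|\operatorname{osc}_Q\varphi\le CL^{s-n}\int_{Q^*}\ell^s\,d|A\varphi|+CL^{-n-1}\int_{Q^*}|\varphi|.$$

Sum over $Q$, and use (14) and $L^s\Lambda^{-s}\le L^{-1}\le\varepsilon$. This proves (12).

For (13), replace $\varphi$ and $\chi$ on each $Q$ by their means $\varphi_Q$ and $\chi_Q$. This changes the integrand by at most $\operatorname{osc}_Q\varphi+\varepsilon|\varphi_Q|$. Both measures give $Q\times Y$ mass at most $C|Q|$. Together with (10), this bounds the contribution of $Q$ by $C|Q|\operatorname{osc}_Q\varphi+C\varepsilon\int_Q|\varphi|$. Now use (12). □

We apply this lemma to $u=f-t_0$ and $v=\lambda-g$. They satisfy

$$Au=\mu-w\,dx,\qquad Av=\lambda\,dx-\nu,\qquad0\le v(x_i)\le2\lambda,\tag{15}$$

where $w=t_0$. With a view to Remark 15, we use only that $t_0\le w\le C/\lambda$. For $\lambda\le1$, (5) and the boundedness of the $\xi_i$ give $|u|\le C/\lambda$ and $|v|\le C$. Define the local energy

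$$E(r)=\int_{B_r}\big(|u|+w|v|\big)+\lambda\mu^-(B_r).\tag{16}$$

**Proposition 13.** *One can fix $\varepsilon$ and positive constants $C_1,\lambda_0,c_1$ so that the following hold whenever $C_1h_*^s\le\lambda\le\lambda_0$.*

1. *$E(3r_0)\le C$ and $\int_{B_{3r_0}}|v|\le C\lambda$.*
2. *If $(\log m)^{-3}\le d\le1$, $r+d\le4r_0$, and $\int_{B_{r+d}}|v|\le c_1d^{s(n+s+1)}$, then*

$$E(r)\le\tfrac12E(r+d)+Cwh^s.$$

*Proof.* Given $\varepsilon$, choose $C_1\ge1$ so large that $\varepsilon^{-s}\ell^s\le\varepsilon\lambda$. We have $(Au)^-\le w\,dx+\mu^-$. Also $|Av|(Q)\le C|Q|$ for the cubes of $\mathscr Q$ in $B$, by (10). Lemma 11 therefore gives, for $r\le5r_0$,

$$\begin{aligned}\mathscr D(u,r)&\le\varepsilon\int_{B_r}|u|+\varepsilon\lambda\mu^-(B_r)+C_\varepsilon wh^s,\\ \mathscr D(v,r)&\le\varepsilon\int_{B_r}|v|+C_\varepsilon h^s.\end{aligned}\tag{17}$$

Let $\chi$ be a smooth cutoff that equals $1$ on $B_r$, is supported in $B_{r+d/2}$, and satisfies $|\partial^\beta\chi|\le C_\beta d^{-|\beta|}$. Put $F(y,t)=V(y(t_0+t))-V(yt_0)$. By (6) and (13),

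$$\int\chi F(y,u)\,d\rho_{\mathbf z}\ge c\int\chi|u|-C\mathscr D(u,r+d).\tag{18}$$

*Part 1.* By (5), both the left side of (18) and $\lambda\mu^-(\mathbb R^n)$ are at most $V(0)$. Also $wh^s\le C$. Hence

$$\int_{B_r}|u|\le C\varepsilon\int_{B_{r+d}}|u|+C_\varepsilon.$$

Applying (13) to $v$ with the function $|t|$, and using (15), similarly gives

$$\int_{B_r}|v|\le C\varepsilon\int_{B_{r+d}}|v|+C_\varepsilon\lambda.$$

Take $C\varepsilon\le1/2$ and $d=(\log m)^{-2}$, and iterate $\lfloor r_0/d\rfloor$ times starting from $r=3r_0$. The factor $2^{-\lfloor r_0/d\rfloor}$ decays faster than every power of $m$. The uniform bounds on $u$ and $v$ thus make the last terms negligible, and part 1 follows.

*Part 2.* Both $u$ and $\chi v$ are admissible, and the latter has compact support. Mollification and the symmetry of $A$ give $\int\chi v\,d(Au)=\int u\,dA(\chi v)$. By (4), $\int\chi v\,d\mu=-2\lambda\int\chi\,d\mu^-$. Writing $[A,\chi]v=A(\chi v)-\chi Av$, we arrive at

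$$-\int\chi u\,d\nu+w\int\chi v+2\lambda\int\chi\,d\mu^-=-\lambda\int\chi u-\int u\,[A,\chi]v.\tag{19}$$

Convexity gives $-\xi_iu(x_i)\ge F(y_i,u(x_i))$, so (18) bounds the first term from below. Next, $v$ is nonnegative at all samples. Applying (13) with the function $\max\{-t,0\}$ and using the lower bound on the density, we get

$$\int\chi v\ge\int\chi|v|-C\mathscr D(v,r+d).$$

By (17), the left side of (19) is at least

$$cE(r)-C\varepsilon E(r+d)-C_\varepsilon wh^s.\tag{20}$$

It remains to estimate the commutator. It is supported in $B_{r+d/2}$ and bounded by $Cd^{-s}\sum_{|\beta|<s}|\partial^\beta v|$. Set $\tau=\varepsilon d^s/10$ and $c_1=(\varepsilon/10)^{n+s+1}$. The hypothesis then reads $\int_{B_{r+d}}|v|\le\tau^{n+s+1}$.

Let $Q\in\mathscr Q$ meet $B_{r+d/2}$, and let $z$ be its center. Note that $l_Q=o(\tau)$. For $l_Q\le t\le2\tau$, the cubes of $\mathscr Q$ meeting $B(z,t)$ lie in $B$ and have sides at most $4t$. Hence $|Av|(B(z,t))\le Ct^n$. Use Lemma 10 at radius $\tau$, average over $Q$, and sum over dyadic annuli. For $|\beta|<s$, this gives

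$$\begin{aligned}\frac1{|Q|}\int_Q|\partial^\beta v|&\le C\tau^{1/2}\int_{B(z,2\tau)}(l_Q+|x-z|)^{1/2-n}\,d|Av|(x)+C\tau^{-n-s}\int_{B_{r+d}}|v|\\&\le C\tau.\end{aligned}$$

Summing over these cubes and using (12) and (17), we obtain

$$\Big|\int u\,[A,\chi]v\Big|\le C\varepsilon\sum_Q|Q|\sup_Q|u|\le C\varepsilon E(r+d)+C_\varepsilon wh^s.$$

Together with (19) and (20), this yields

$$cE(r)\le(C\varepsilon+\lambda)E(r+d)+C_\varepsilon wh^s.$$

Here $c$ and $C$ are independent of $\varepsilon$. Choose $\varepsilon$ and $\lambda_0$ so that $C\varepsilon+\lambda_0\le c/2$. □

**Theorem 14.** *Let $s>n$ be even, let $V$ be Lipschitz, and let $(V,\rho)$ be pinned at $t_0$ on a ball $B$. There are a ball $B'\subset B$ and positive constants $c,C,C_1,\lambda_0$ such that, with high confidence, simultaneously for all*

$$C_1(\log m/m)^{s/n}\le\lambda\le\lambda_0$$

*and all solutions of (1),*

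$$\int_{B'}|f_{\mathbf z,\lambda}-t_0|\le Cm^{-s/n}\qquad\text{and}\qquad N\ge cm.\tag{21}$$

*Proof.* Put $d_j=r_0/(2j^2)$, $R_0=3r_0$, and $R_j=R_{j-1}-d_j$, so that $R_j>2r_0$. Let $j_*=\lceil s\log_2(1/h)\rceil$. Then $d_j\ge(\log m)^{-3}$ for $j\le j_*$. Let $C_2$ exceed the constants $C$ in Proposition 13. We claim that

$$E(R_j)\le C_22^{-j}+2C_2wh^s,\qquad0\le j\le j_*.$$

Part 1 gives the case $j=0$. Suppose that the claim holds for $j-1$. Since $h^s\le2^{1-j}$ and $w\ge t_0$, the claim and part 1 imply

$$\int_{B_{R_{j-1}}}|v|\le C\min\{\lambda,2^{-j}\}\le C\lambda_0^{1/2}2^{-j/2}.$$

After decreasing $\lambda_0$, the right side is at most $c_1d_j^{s(n+s+1)}$ for every $j\ge1$. Part 2 now gives the claim for $j$.

Taking $j=j_*$ yields $\int_{B_{2r_0}}|u|\le Cwh^s$. Lemma 9, with $t$ a constant multiple of $h$, gives $N\ge ch^{-n}=cm$. □

*Remark 15.* An unpenalized offset does not restore sparsity. Consider the hinge loss with $f=a_0+\sum_ja_jK_{x_j}$, and suppose that the pair is pinned at $1$ on one ball and at $-1$ on another. Proposition 4 remains valid. With high confidence both labels have frequency at least $c$, so (5) forces $|a_0|\le C/\lambda$. If $a_0\le0$, the proof applies on the first ball with $w=1-a_0$. If $a_0>0$, reverse the labels and use the second ball. In both cases $N\ge cm$.

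## 4. Estimating the Number of Centers from Above

Now let $s>n$ be any real number, let $\rho$ be regular, and let $V$ satisfy (7). By (4), the function $g$ attains exactly the same maximum over the samples at all centers with positive coefficients. We show that label noise prevents many such ties wherever $f$ is close to a polynomial.

Fix a small $\delta>0$ and put $W=m^\delta$. In Lemma 8 choose $\alpha\ge s-n-\delta$. Constants in this section may depend on $\delta$, but the following exponents do not:

$$\begin{gathered}p_1=\frac{2s+1}\theta,\qquad p'=nD(p_1+1),\\ p_2=\frac{(b+1)p'+np_1+2s+3}\theta,\qquad p_3=n+s+(n+2)p_2.\end{gathered}\tag{22}$$

Chernoff's inequality and a finite net of balls show that, with high confidence,

$$cmr^n\le\#\{i:x_i\in B(z,r)\}\le Cmr^n\quad\text{for }z\in X,\ \ m^{-1/n}W\le r\le1.\tag{23}$$

For each $r=W^{-i}$, $i\ge1$, fix a maximal $r$-separated set $Z_r\subset X$. The balls $B(z,r)$, $z\in Z_r$, cover $X$. We call them the balls of level $i$.

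*Definition 16.* Such a ball, with $r\ge m^{-1/n}W^{p_3}$, is flat if some polynomial $P$ of degree at most $D$ satisfies

$$\sup_{B(z,Wr)}|f-P|^\kappa\le W^{-p_3}(mr^n)^{-1/2}.\tag{24}$$

**Proposition 17.** *There is an integer $J$, independent of $m$, such that the following holds with high confidence for all $\lambda\ge m^{-s/n}$ and all solutions of (1). No flat ball $B(z,r)$ contains $J$ active centers whose coefficients have the same sign and whose mutual distances are at least $r/W$.*

*Proof.* Condition on inputs satisfying (23). We treat positive coefficients, since the other case follows on replacing $g$ by $-g$. Suppose that a flat ball contains $J$ such centers. Set

$$R=Wr,\qquad t_1=rW^{-p_1},\qquad t_2=rW^{-p_2},\qquad k=mt_2^n.$$

Our choices imply $R^\alpha\le W^sr^{s-n}$, $k\ge W^{2p_2}$, and $W^{p_3}\le m$.

*Step 1: reduction to finitely many polynomials.* By (4), (5), and (7), the quantities $\|f\|_\infty$, $\max_i|\xi_i|$, and $\lambda$ are at most $m^C$. On a ball, the polynomials of a fixed degree and size at most $m^C$ have a uniform net of polynomial cardinality at any prescribed precision $m^{-C'}$. All nets of polynomials below are of this kind. They are deterministic, and their cardinalities do not depend on $J$.

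At the cost of a factor $2$ in (24), we may take $P$ from such a net. Define

$$\xi_i^P=-y_iV'(y_iP(x_i)),\qquad\sigma_*=\Big(1+\sup_{B(z,R)}|P|\Big)^b,\qquad U=\frac{\sigma_*\sqrt k\,r^{s-n}}m.$$

Then $UW^{-\theta p_2}\ge m^{-s-1}$.

If $x_i\notin B(z,R)$, Lemma 8 shows that the Taylor polynomial of $K_{x_i}$ at $z$ of degree $D'$ has error $O(W^{-D'-1})$ on $B(z,2r)$. A fixed $D'$ of order $1/\delta$ makes the total error from these terms at most $m^{-s-1}$.

If $x_i\in B(z,R)$, write $G=T+\widetilde G$, and replace $\xi_i$ by $\xi_i^P$ in the term containing $\widetilde G$. By (7), (23), and (24), these replacements cost at most

$$C\sigma_*R^{n+\alpha}W^{-p_3}(mr^n)^{-1/2}\le CUW^{n+s+np_2/2-p_3}\le CUW^{-\theta p_2}.$$

Collect all polynomial terms, including $-\lambda$, and round their sum to a member $H$ of a net of precision $m^{-s-1}$. On $B(z,2r)$ we obtain

$$g(x)-\lambda=H(x)+\frac1m\sum_{x_i\in B(z,R)}\xi_i^P\widetilde G(x-x_i)+O(UW^{-\theta p_2}).\tag{25}$$

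*Step 2: independent sums near the centers.* Fix a maximal $t_1$-separated subset of $X\cap B(z,r)$. It has at most $CW^{np_1}$ points. The $j$th active center lies in a ball $O_j$ of radius $t_1$ about one of them.

Choose $z_j$ to maximize $|P|$ on $X\cap\overline{O_j}$, by a rule depending only on $P$ and $O_j$. The $z_j$ are at least $r/(2W)$ apart. The sets $I_j=\{i:x_i\in B(z_j,t_2)\}$ are therefore disjoint, and their sizes are comparable to $k$.

Regularity gives $|X\cap O_j|\ge ct_1^n$. The Remez inequality [16] states that $\sup_{B'}|P|\le(4n|B'|/|E|)^D\sup_E|P|$ for a measurable subset $E$ of a ball $B'$. Hence

$$|P(z_j)|\ge cW^{-p'}\sup_{B(z,R)}|P|.$$

Since $|\nabla P|\le CR^{-1}\sup_{B(z,R)}|P|$ on $B(z,R)$ and $p_2\ge p'$, the same bound holds on $B(z_j,t_2)$ with a smaller constant. Thus

$$cW^{-bp'}\sigma_*\le\sigma(P(x_i))\le C\sigma_*,\qquad i\in I_j.\tag{26}$$

For fixed $P$, the centered version of $\xi_i^P$ is

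$$\bar\xi_i=\sigma(P(x_i))\big(\mathbf 1_{\{y_i=1\}}-\eta(x_i)\big).$$

Put $S_j=\sum_{i\in I_j}\bar\xi_i$. For a fixed sample point $x\in B(z,2r)$, Lemma 8 and Hoeffding's inequality give

$$\Big|\frac1m\sum_{i\in I_j}\bar\xi_i\big(\widetilde G(x-x_i)-\widetilde G(x-z_j)\big)\Big|\le e:=UW^{s+1-\theta p_2}$$

except with probability $2\exp(-cW^2)$. With high confidence this holds for all of the polynomially many choices of $r,z,P,O_j,x$.

By (4), the maximum of $g-\lambda$ over the samples in $O_j$ is zero. It follows from (25) that

$$\Big|\max_{x_i\in O_j}\Big[g_0(x_i)+\frac1m\sum_{l=1}^JS_l\widetilde G(x_i-z_l)\Big]\Big|\le C_Je,\qquad j\le J.\tag{27}$$

Here $g_0$ is the explicit part of (25), with $\xi_i^P$ replaced by its conditional mean for $i\in\bigcup_jI_j$. For fixed $P,H,O_1,\dots,O_J$, it does not involve the labels in these sets.

Finally, the polynomial $\frac1m\sum_lS_lT(\cdot-z_l)$ is bounded by $C\sigma_*$ on $B(z,2r)$, independently of $J$. Some member $H'$ of a net therefore satisfies

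$$\Big|\frac1m\sum_{l=1}^JS_lT(z_j-z_l)-H'(z_j)\Big|\le e,\qquad j\le J.\tag{28}$$

*Step 3: the ties confine $S$ to a small set.* Fix $r,z,P,H,H',O_1,\dots,O_J$, and condition on the labels outside $\bigcup_jI_j$. Suppose that two vectors $S,S'\in\mathbb R^J$ satisfy (27) and (28), and put $\vartheta=(S-S')/m$.

On $O_j$, the function $\sum_l\vartheta_l\widetilde G(\cdot-z_l)$ differs from its value at $z_j$ by at most

$$C_J|\vartheta|R^\alpha(t_1/R)^\theta\le C_J|\vartheta|r^{s-n}W^{-s-1}.$$

Up to this error, that value is the difference of the two maxima in (27). Adding the polynomial part by means of (28), we get

$$\Big|\sum_l\vartheta_lG(z_j-z_l)\Big|\le C_J\big(e+|\vartheta|r^{s-n}W^{-s-1}\big),\qquad j\le J.$$

By Lemma 8, the vector on the left has norm at least $cr^{s-n}W^{-s}|\vartheta|$. For large $m$ the last term can be absorbed. Therefore

$$|S-S'|\le C_J\sigma_*\sqrt k\,W^{2s+1-\theta p_2}.\tag{29}$$

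*Step 4: the union bound.* The $S_j$ are independent. By (26), each has standard deviation at least $c\sigma_*W^{-bp'}\sqrt k$ and summands bounded by $C\sigma_*$. The Berry–Esseen theorem bounds the probability that $S_j$ lies in a given interval of length (29) by

$$C_JW^{bp'}\big(W^{2s+1-\theta p_2}+k^{-1/2}\big)\le C_JW^{-np_1-2}.$$

There are at most $CW^{np_1}$ choices for each $O_j$. There are at most $m^{C_3}$ choices for $(r,z,P,H,H')$, with $C_3$ independent of $J$. The total probability is thus at most $m^{C_3}(C_JW^{-2})^J$, which is at most $m^{C_3-\delta J}$ for large $m$. Take $J\ge(C_3+2)/\delta$. □

**Theorem 18.** *Let $s>n$, let $\rho$ be regular, and let $V$ have smoothness exponent $\kappa$. For every $\varepsilon>0$, with high confidence, simultaneously for all $\lambda\ge m^{-s/n}$ and all solutions of (1),*

$$N\le m^\varepsilon\big(m\max\{1,M\}^{2\kappa}\big)^{n/(n+2\kappa s)}.\tag{30}$$

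*Proof.* Write the right side as $m^\varepsilon N_*$. Put $r_*=N_*^{-1/n}$ and $r_{\min}=m^{-1/n}W^{p_3}$. If $r_*<r_{\min}$, then $N\le m\le W^{np_3}N_*$, which suffices for small $\delta$. Assume that $r_*\ge r_{\min}$.

Apply part 3 of Lemma 8 to each term of $f$, with $R=Wr$, and sum over $Z_r$. This gives

$$\sum_{z\in Z_r}\ \inf_{\deg P\le D}\ \sup_{B(z,Wr)}|f-P|\le CMW^nR^\alpha\le CMW^{n+s}r^{s-n}.$$

For $r_{\min}\le r\le r_*$, the number of balls of radius $r$ that are not flat is consequently at most

$$CW^{n+s+p_3/\kappa}Mr^{s-n}(mr^n)^{1/(2\kappa)}\le CW^{n+s+p_3/\kappa}N_*.$$

The last inequality follows by evaluating the increasing function of $r$ at $r_*$.

Let $N_i$ count the balls of level $i$ that contain an active center. Let $i_0$ be the first level with radius at most $r_*$, and $i_1$ the first with radius below $r_{\min}$. Then $N_{i_0}\le CW^nN_*$ and $i_0\le i_1\le1+1/\delta$.

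By Proposition 17, the active centers in a flat ball are covered by $2J$ balls of radius $r/W$. These meet at most $CJ$ balls of the next level. Any other ball meets at most $CW^n$ balls of the next level. Hence

$$N_{i+1}\le CJN_i+CW^{2n+s+p_3/\kappa}N_*,\qquad i_0\le i<i_1.$$

The number of steps is bounded independently of $m$. By (23), each ball of level $i_1$ contains at most $CW^{np_3}$ samples. It follows that

$$N\le CW^{2n+s+p_3/\kappa+np_3}N_*.$$

The exponent of $W$ does not depend on $\delta$, so a sufficiently small $\delta$ gives (30). □

## 5. Deriving Sparsity and Learning Rates

Theorems 14 and 18 are uniform in $\lambda$, so they also cover parameters chosen from the data within the stated ranges. For polynomially decaying parameters they give our main result.

**Theorem 19.** *Let $s>n$ be even and let $\rho$ be regular. Suppose that $\eta$ is continuous and different from $1/2$ at some interior point of $X$. Take $\lambda=m^{-\gamma}$ with $0<\gamma<s/n$. Almost surely, for every choice of solutions of (1),*

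$$\liminf_{m\to\infty}\frac Nm>0\qquad\text{if }V=V_h,$$

*whereas*

$$\limsup_{m\to\infty}\frac{\log N}{\log m}\le\frac{n(1+2\kappa\gamma)}{n+2\kappa s}<1\tag{31}$$

*if $V$ has smoothness exponent $\kappa$. The latter case includes $V_{\rm ls}$ and every $V_q$ with $q>1$, and it holds for all real $s>n$ and all regular $\rho$.*

*Proof.* By regularity and Lebesgue's differentiation theorem, the density is bounded below almost everywhere on $X$. Thus $(V_h,\rho)$ is pinned on a small ball about the given point, and Theorem 14 applies. For (31), insert $M\le V(0)m^\gamma$ into (30). The Borel–Cantelli lemma gives both almost sure statements. □

**Corollary 20.** *Let $X=[0,1]^n$, let $s>n$ be even, and let $\lambda=m^{-\gamma}$ with $0<\gamma<s/n$. Let $V$ be a nonincreasing Lipschitz classifying loss. Suppose that finitely many points of $(-1,1]$ divide $\mathbb R$ into intervals on each of which $V'$ is Hölder continuous. Then $N/m\to0$ almost surely for every regular $\rho$ if and only if $V$ is differentiable.*

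*Proof.* If $V$ is differentiable, then $V'$ is continuous, hence Hölder continuous, and $|V'(0)|\le\sigma\le C$. So (7) holds with $b=0$, and (31) applies.

Otherwise $V$ has a corner at some $t_0\in(-1,1]\setminus\{0\}$. Let $\bar V'$ denote the average of its one-sided derivatives. Both $\bar V'(t_0)$ and $\bar V'(-t_0)$ are negative, so there is $\eta_0\in(0,1)$ with $\eta_0\bar V'(t_0)=(1-\eta_0)\bar V'(-t_0)$. The convex function $\eta_0V(t)+(1-\eta_0)V(-t)$ then has nonzero one-sided slopes of opposite signs at $t_0$. The uniform marginal with $\eta\equiv\eta_0$ is regular and pinned, and Theorem 14 gives $N\ge cm$. □

A corner makes an interval of values of $\eta$ share one optimal prediction. Under Hilbert norm regularization, this loss of information is what allows coefficients to vanish [5]. Under $l^1$-regularization, the same feature forces linearly many coefficients to be nonzero.

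Finally, we show that sparsity is compatible with a nearly optimal learning rate, and that the exponent $n/(n+2s)$ in (30) cannot be lowered when $\kappa=1$.

**Theorem 21.** *Let $X=[0,1]^n$, $s>n$, and $V=V_{\rm ls}$, and let $\rho$ be regular. Suppose that $2\eta-1$ agrees on $X$ with $f_\rho=\int K_x\,\phi(x)\,d\rho_X(x)$ for a bounded function $\phi$. Fix $0<\varepsilon<1/2$ and take $\lambda=m^{-2s/(n+2s)+\varepsilon}$. With high confidence,*

$$\big(\mathscr R(\operatorname{sgn}f)-\mathscr R(f_c)\big)^2\le\|f-f_\rho\|^2_{L^2(\rho_X)}\le C\lambda,\qquad N\le m^{n/(n+2s)+\varepsilon}.$$

*If moreover $s$ is even and $\phi\ge c$ on a ball in $X$, then $N\ge m^{n/(n+2s)-\varepsilon}$.*

*Proof.* Let $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ be the empirical inner product and norm, and put $e_i=y_i-f_\rho(x_i)$. Let $\mathscr P_l$ be the space of piecewise polynomials of degree at most $D$ on the grid of mesh $l$ in $X$. We use two meshes,

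$$l_1\asymp m^{-1/(n+2s)},\qquad l_2\asymp m^{-1/(n+2\alpha)},$$

with $\alpha$ sufficiently close to $s-n$.

For either mesh, $ml^n$ grows as a power of $m$. Apply Bernstein's inequality to the entries of the Gram matrix of rescaled monomials in each cell. With high confidence, each cell contains at most $Cml^n$ samples, and $\|p\|_{L^2(\rho_X)}\le C\|p\|_m$ on $\mathscr P_l$. Part 3 of Lemma 8 then gives, for every $j$, an element of $\mathscr P_l$ within $Cl^{\alpha+n/2}$ of $K_{x_j}$ in both norms.

Let $\Pi$ be the empirical orthogonal projection onto $\mathscr P_{l_1}$. Conditionally on the inputs, Hoeffding's inequality gives, with high confidence,

$$\|\Pi e\|_m^2\le\frac{C\log m}{ml_1^n}\le\lambda,\qquad\max_j|\langle e,(I-\Pi)K_{x_j}\rangle_m|\le Cl_1^{\alpha+n/2}\sqrt{\frac{\log m}m}\le\frac\lambda4.$$

Put $f_0=\frac1m\sum_j\phi(x_j)K_{x_j}$. Hoeffding's inequality on a net of $X$ and the Hölder continuity of $G$ give $\sup_X|f_0-f_\rho|^2\le C\log m/m\le\lambda$ with high confidence. Comparing $f$ with $f_0$ in (1), we find

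$$\begin{aligned}\|f-f_\rho\|_m^2+\lambda M&\le C\lambda+2\langle e,f-f_0\rangle_m\\&\le C\lambda+2\sqrt\lambda\,\|f-f_0\|_m+\tfrac\lambda2\big(M+\|\phi\|_\infty\big).\end{aligned}$$

Therefore $M\le C$ and $\|f-f_0\|_m^2\le C\lambda$. Theorem 18, applied with $\varepsilon/2$, gives the upper bound on $N$.

Since $M\le C$, the function $f-f_0$ is within $Cl_2^{\alpha+n/2}\le Cm^{-1/2}$ of one element of $\mathscr P_{l_2}$ in both norms. This transfers the error bound to $L^2(\rho_X)$. The bound on the misclassification error follows because $|f_\rho|\le|f-f_\rho|$ wherever the signs of $f$ and $f_\rho$ differ.

For the last assertion, apply Lemma 9 to $f-f_\rho$. It satisfies $A(f-f_\rho)=\mu-\phi\,\rho_X$, and the integral of its absolute value over the given ball is at most $C\sqrt\lambda$. Hence $N\ge c\lambda^{-n/(2s)}\ge m^{n/(n+2s)-\varepsilon}$. □

*Remark 22.* Under all the hypotheses of Theorem 21, the least square classifier estimates $\eta$ at the classical minimax rate for smoothness $s$ and uses $m^{n/(n+2s)}$ kernels, both up to arbitrarily small powers of $m$. With the same samples, kernel, and $\lambda$, the 1-norm SVM uses at least $cm$ kernels. For the Laplace kernel on an interval, the two orders are $m^{1/5}$ and $m$.

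Our lower bounds use that $A$ is a differential operator. They do not cover Matérn kernels with other values of $s$, or the Gaussian kernel. We also leave open whether $N/m$ converges for the hinge loss.

## References

[1] Q. Wu and D. X. Zhou, "SVM soft margin classifiers: linear programming versus quadratic programming," *Neural Computation*, vol. 17, pp. 1160–1187, 2005.

[2] H. Tong, D.-R. Chen, and F. Yang, "Learning rates for $l^1$-regularized kernel classifiers," *Journal of Applied Mathematics*, vol. 2013, Article ID 496282, 2013.

[3] I. Steinwart, "Sparseness of support vector machines," *Journal of Machine Learning Research*, vol. 4, pp. 1071–1105, 2003.

[4] I. Steinwart, "Sparseness of support vector machines—some asymptotically sharp bounds," in *Advances in Neural Information Processing Systems 16*, 2003.

[5] P. L. Bartlett and A. Tewari, "Sparseness vs estimating conditional probabilities: some asymptotic results," *Journal of Machine Learning Research*, vol. 8, pp. 775–790, 2007.

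[6] L. Zhang and W. Zhou, "On the sparseness of 1-norm support vector machines," *Neural Networks*, vol. 23, pp. 373–385, 2010.

[7] L. Shi, X. Huang, Y. Feng, and J. A. K. Suykens, "Sparse kernel regression with coefficient-based $\ell_q$-regularization," *Journal of Machine Learning Research*, vol. 20, no. 161, pp. 1–44, 2019.

[8] H. Zou, T. Hastie, and R. Tibshirani, "On the 'degrees of freedom' of the lasso," *Annals of Statistics*, vol. 35, pp. 2173–2192, 2007.

[9] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[10] Y. Han, Y. Shen, and Y. Wu, "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566, 2026.

[11] H. Jiang, "Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures," arXiv:2610.01088, 2026.

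[12] J. I. Díaz and L. Véron, "Local vanishing properties of solutions of elliptic and parabolic quasilinear equations," *Transactions of the American Mathematical Society*, vol. 290, pp. 787–814, 1985.

[13] A. Gloria, S. Neukamm, and F. Otto, "A regularity theory for random elliptic operators," *Milan Journal of Mathematics*, vol. 88, pp. 99–170, 2020.

[14] A. S. Dalalyan, M. Hebiri, and J. Lederer, "On the prediction performance of the Lasso," *Bernoulli*, vol. 23, pp. 552–581, 2017.

[15] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, Princeton, NJ, USA, 1993.

[16] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Mathematics of the USSR-Izvestiya*, vol. 7, pp. 345–356, 1973.
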